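# The Possible Sequences of Boros–Crama–Hammer Bounds for Quadratic 0–1 Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Boros, Crama and Hammer associated with every quadratic pseudo-Boolean function $f$ a sequence of upper bounds $C_2\ge C_3\ge\cdots$, which starts at the roof dual and ends at the maximum of $f$. They showed that $C_3<C_2$ unless $C_2$ is already the maximum. We prove that, when the number of variables is unrestricted, there is no further relation among these bounds: every eventually constant real sequence $c_2>c_3\ge c_4\ge\cdots$ is exactly the sequence of bounds of some function.

We also determine the sequences which arise from weighted graphs. For every fixed $k\ge5$, we obtain weighted graphs on $n$ vertices on which levels $3,\dots,k-1$ give the same lower bound for Min UnCut, while level $k$ is exact and is larger by a factor $(\log n)^{\Omega_k(1)}$.

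## 1 Introduction

Let $f$ be a *quadratic pseudo-Boolean function*, that is, a polynomial of degree at most two on $\{0,1\}^n$. Let $\mathcal P_k$ be the cone of sums of nonnegative quadratic functions, each depending on at most $k$ variables. Boros, Crama and Hammer [2] introduced the bounds
$$C_k(f)\stackrel{\rm def}{=}\min\{c\mid c-f\in\mathcal P_k\},\qquad k\ge2 .$$
Here $C_2$ is the roof dual of [10], and $C_k(f)=\max f$ for $k\ge n$. The last section of [2] asks when the computation of $C_2,C_3,\dots$ should be stopped, and whether a bound which is not sharp will be improved by the next one. The answer is positive at the first step: if $C_2=C_3$, then $C_2=\max f$ [2, 3]. For the second step, [2] infers from an NP-completeness theorem that $\max f<C_3=C_4$ must occur unless P=NP.

In this paper we determine all the ways in which the sequence can behave. Our main result (Theorem 6.1) is that *a nonincreasing, eventually constant real sequence $c_2,c_3,\dots$ is the sequence of bounds of a quadratic function, in some number of variables, if and only if it is constant or $c_2>c_3$.* Plateaus may thus have any lengths and positions, and the drops between them may have any sizes. Unless $C_2=C_3$, the values $C_2,\dots,C_k$ alone say nothing about the remaining error.

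Some features of the sequence were known. The facets found in [15] show that each level improves on the preceding one for some function. The constructions of [4, 7] for the stronger Sherali–Adams relaxations show that every fixed level can be far from the optimum. In geometric terms, there are metrics which are locally in $\ell_1$ and globally far from $\ell_1$ [1, 5]. These lower bounds compare one level with the optimum, and do not locate the level at which the gap closes.

We need functions for which the gap stays exactly constant from level 3 to a prescribed level, vanishes at the next level, and is arbitrarily large compared with $C_2-C_3$. They are given in Theorem 5.1. The construction also shows that, for every $r\ge4$, a metric whose $r$-point subspaces lie in $\ell_1$ can be polylogarithmically far from all metrics whose $(r+1)$-point subspaces do (Corollary 6.3). The case $r=4$, where the first condition is void, follows from the dichotomy theorem of Mendel and Naor [14], which quantifies a theorem of Matoušek [12]. We know of no earlier separation of this kind for $r\ge5$.

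Two ideas in the proof are borrowed. Truncating a process defined on a tree, so that it fits on a graph of large girth, comes from [4, 5, 7]. Multiplying a small defect over many scales is the usual method for metric dichotomies (see the survey [13]). To combine them, we prove an amalgamation theorem which changes no prescribed length and loses no level of the hierarchy. The form of the main result is modelled on a theorem about the convergence curves of GMRES [9].

## 2 Linearization

Let $V$ be a finite set of 0–1 variables. The *literals* are the variables $x$ and their complements $\bar x=1-x$. We write $g\preceq_k g'$ if $g'-g\in\mathcal P_k$.

Call a linear functional $\Lambda$ on the quadratic functions *$k$-local* if $\Lambda(1)=1$ and $\Lambda\ge0$ on $\mathcal P_k$. Equivalently, on every set of at most $k$ variables, $\Lambda$ is the expectation under some probability distribution. Theorem 4.2 of [2] states that
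$$C_k(f)=\max\{\Lambda(f)\mid \Lambda\text{ is $k$-local}\}.\tag{2.1}$$

For a pair $e=(u,v)$ of literals or constants $0,1$, let $d(e)=u\bar v+\bar uv$. The *length* of $e$ under $\Lambda$ is $\delta(e)=\Lambda(d(e))$. For a list $E$ of pairs, possibly with repetitions, $d(E)$ and $\delta(E)$ denote the corresponding sums. A *cut function* is a real linear combination of the functions $d(x,y)$ with $x,y\in V$. It vanishes at the origin.

A *path* joining $e=(z_0,z_q)$ is a list $E$ of the form $(z_0,z_1),\dots,(z_{q-1},z_q)$. The triangle inequality gives $d(e)\preceq_3d(E)$. The path is *geodesic* if $\delta(E)=\delta(e)$.

Most of our functionals will be given by matrices. Put $s_u=2u-1$. A symmetric matrix $X$ on $V$ with unit diagonal defines a functional, also written $X$, by
$$X(1)=1,\qquad X(s_x)=0,\qquad X(s_xs_y)=X_{xy}.$$
By a *moment matrix* we mean the matrix $\mathbf E\,ss^T$ of a random sign vector $s$. We always take $s$ to be distributed as $-s$, which can be arranged by multiplying it by an independent random sign. Thus $X$ is $r$-local if and only if its principal submatrices of order at most $r$ are moment matrices.

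We call $X$ *$(r,\lambda)$-regular*, where $0<\lambda\le1$, if moreover these submatrices have all their eigenvalues at least $\lambda$. If $X$ is $r$-local, then $(1-\lambda)X+\lambda I$ is $(r,\lambda)$-regular. If $X$ is $(r,\lambda)$-regular and $0<t\le1$, then
$$X^t\stackrel{\rm def}{=}(1-t)\mathbf 1\mathbf 1^T+tX$$
is $(r,t\lambda)$-regular, and $X^t(g)=tX(g)$ for every cut function $g$.

The cut polytope on four points is described by its triangle inequalities (see [6]). We use this fact in two forms.

**Remark 2.1** *A functional with $\Lambda(1)=1$ is 3-local if and only if its lengths satisfy the triangle inequality on the set of literals and constants. A matrix is 4-local if and only if its lengths satisfy the triangle inequality on the literals. In particular, every metric on $V$ with values at most $1/2$ defines a 4-local matrix.*

**Example 2.1** For a cut function written with one term per pair, $C_2$ is the sum of the positive coefficients, since any choice of lengths in $[0,1]$ defines a 2-local matrix. Hence $f_3=d(x,y)+d(y,z)+d(x,z)$ has $C_2=3$ and $C_3=\max f_3=2$.

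**Lemma 2.2** *If $f$ and $g$ have no common variable, then $C_k(f+g)=C_k(f)+C_k(g)$.*

**Proof.** The inequality $\le$ follows from the definition. For the converse, take optimal functionals $\Lambda_1,\Lambda_2$ in (2.1), and extend them by $\Lambda(xy)=\Lambda_1(x)\Lambda_2(y)$. Product distributions show that $\Lambda$ is $k$-local. □

## 3 Amalgamation

Throughout this section $r\ge4$. Let $X$ be an $(r,\lambda)$-regular matrix on $V$. A *request* is a list $(e_0;e_1,\dots,e_p)$, $p\ge1$, of pairs of distinct literals such that
$$\gamma\stackrel{\rm def}{=}\frac{\delta(e_0)-\delta(e_1)-\cdots-\delta(e_p)}{p+1}>0 .$$
It asks for a geodesic path which joins $e_0$ and passes through $e_1,\dots,e_p$. By regularity, a pair of literals of two different variables has length strictly between 0 and 1. Only $e_0$ can be of the form $(u,\bar u)$, which has length 1. The *mesh* of the request is the smallest nonzero number among $\gamma,\delta(e_1),\dots,\delta(e_p)$ and $1-\delta(e_0)$.

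We show that any family of requests can be met on sufficiently many copies of $V$.

**Theorem 3.1** *Consider requests of mesh at least $h$, containing $B$ pairs in all. There are an integer $M$, a number $\lambda'>0$, and an $(r,\lambda')$-regular matrix $Y$ on $M$ disjoint copies of $V$, called sheets, with the following properties.*

*(a) $Y$ equals $X$ on every sheet.*

*(b) For each request, every copy of $e_0$ is joined by a geodesic path consisting of one copy of each of $e_1,\dots,e_p$, and of $p+1$ further pairs of length $\gamma$, called links. For each $i$, these $M$ paths use each of the $M$ copies of the entry $e_i$ exactly once.*

*(c) $\log M$ and $\log(1/\lambda')$ are bounded by a polynomial, depending only on $r$, in $1/h$, $\log(1/\lambda)$ and $\log B$.*

The proof rests on two lemmas. We write $X[S,T]$ for the submatrix with rows $S$ and columns $T$, and $X[S]$ for $X[S,S]$.

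**Lemma 3.2** *Let $X_i$ be $(r,\lambda_i)$-regular on $V_i$, for $i=1,2$. Suppose that $K=V_1\cap V_2$ has one or two elements, and that $X_1[K]=X_2[K]$. Then the common extension $Z$ of $X_1$ and $X_2$ given by*
$$Z_{uv}=X_1[u,K]\,X_1[K]^{-1}X_2[K,v]\qquad(u\in V_1,\ v\in V_2)$$
*is $(r,\lambda_1\lambda_2/(3r))$-regular.*

**Proof.** A symmetric distribution on $K$ is determined by its moment matrix. Since $X_1[K]$ is nonsingular, every sign pattern on $K$ has positive probability. Moreover, every odd function of at most two signs is linear. Hence, in any symmetric distribution realizing $X_i$ on a set containing $K$ and $v$,
$$\mathbf E(s_v\mid s_K)=X_i[v,K]\,X_i[K]^{-1}s_K.\tag{3.1}$$

Let $|S|\le r$, $S_1=S\setminus V_2$ and $S_2=S\setminus V_1$. We may assume that $S_1$ and $S_2$ are nonempty.

Suppose first that $|S_i\cup K|\le r$ for both $i$. Take distributions realizing $X_i[S_i\cup K]$, and couple them so that they are independent given $s_K$. By (3.1), the resulting moment matrix is $Z[S_1\cup K\cup S_2]$.

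To bound its eigenvalues, let $w=w_1+w_2$, with $w_1$ supported on $S_1\cup K$ and $w_2$ on $S_2$. Write $\mathbf E(w_2\cdot s\mid s_K)=w'\cdot s$, with $w'$ supported on $K$. Then
$$\|w'\|\le\|w'\|_1=\max_s|w'\cdot s|\le\|w_2\|_1\le\sqrt r\,\|w_2\|,$$
so that $\|w\|^2\le2\|w_1+w'\|^2+(2r+1)\|w_2\|^2$. Since $(w_2-w')\cdot s$ has mean zero given the signs on $S_1\cup K$,
$$\mathbf E(w\cdot s)^2=\mathbf E((w_1+w')\cdot s)^2+\mathbf E((w_2-w')\cdot s)^2\ge\lambda_1\|w_1+w'\|^2+\lambda_2\|w_2\|^2 .$$
This is at least $\lambda_1\lambda_2\|w\|^2/(3r)$.

Suppose now that, say, $|S_1\cup K|>r$. Then $K=\{a,b\}$, $|S_1|=r-1$, and $S=S_1\cup\{v\}$ with $v\in S_2$. Write (3.1) as $\mathbf E(s_v\mid s_a,s_b)=\alpha s_a+\beta s_b$. We have $|\alpha|+|\beta|\le1$, and $Z_{uv}=\alpha Z_{ua}+\beta Z_{ub}$ for $u\in S_1$. Therefore $Z[S]$ is realized by the following mixture.

- With probability $|\alpha|$, realize $X_1[S_1\cup\{a\}]$ and put $s_v=\operatorname{sgn}(\alpha)s_a$.
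- With probability $|\beta|$, realize $X_1[S_1\cup\{b\}]$ and put $s_v=\operatorname{sgn}(\beta)s_b$.
- Otherwise, realize $X_1[S_1]$ and choose $s_v$ independently.

All three moment matrices have eigenvalues at least $\lambda_1$, and so does their mixture. □

**Lemma 3.3** *Let $Z=D+F$ be symmetric of order at most $r$, where $D$ is block diagonal and $F$ vanishes on the diagonal blocks. Suppose that the blocks of $D$ are moment matrices with eigenvalues at least $\mu>0$, and that $|F_{uv}|\le\mu^2/r^2$ for all $u,v$. Then $Z$ is a moment matrix with eigenvalues at least $\mu/2$.*

**Proof.** We have $\|F\|\le\mu^2/r\le\mu/2$, which gives the eigenvalue bound. Realize the blocks of $D$ independently by a vector $s$, and put $\sigma=D^{-1}s$. Then $\mathbf E\,s\sigma^T=I$ and $\|\sigma\|^2\le r/\mu^2$. Thus $\omega=1+\frac12\sigma^TF\sigma$ is positive.

A product with an odd number of factors from some block has mean zero. It follows that $\mathbf E\,\omega=1$, and that $\mathbf E\,\omega s_us_v$ equals $D_{uv}$ if $u,v$ are in the same block, and $F_{uv}$ otherwise. So the distribution with density $\omega$ realizes $Z$. □

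**Proof of Theorem 3.1.** We build a matrix for each request, arrange copies of these matrices and of $X$ along a graph of large girth, and glue them.

*The matrix of a request.* Take copies of $e_0,\dots,e_p$ on disjoint sets of variables, called *ports*. Name their literals so that $e_0=(z_0,z_{2p+1})$ and $e_i=(z_{2i-1},z_{2i})$. Choose points
$$0=\xi_0<\xi_1<\dots<\xi_{2p+1}=\delta(e_0)$$
with successive differences $\gamma,\delta(e_1),\gamma,\dots,\delta(e_p),\gamma$. Let $\theta$ be uniform in $[0,1]$, and give $z_j$ the sign of $\xi_j-\theta$, multiplied by a common random sign. This is consistent when $z_{2p+1}=\bar z_0$, since then $\xi_{2p+1}=1$. In the resulting moment matrix, $(z_i,z_j)$ has length $|\xi_i-\xi_j|$. In particular, it agrees with $X$ on every port.

Put $q=2p$ if $z_{2p+1}=\bar z_0$, and $q=2p+1$ otherwise. The points $\xi_0,\dots,\xi_q$ divide $[0,1]$ into $q+1$ intervals of length at least $h$. On the $j$-th interval, $\sum_{i\le q}w_is_{z_i}$ equals, up to sign,
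$$g_j=\sum_{j<i\le q}w_i-\sum_{i\le j}w_i.$$
We have $2w_j=g_{j-1}-g_j$, where $g_{-1}=-g_q$. Hence $\|w\|^2\le\sum_{j=0}^qg_j^2$, and all eigenvalues of the matrix are at least $h$.

It follows that two linear forms of variance 1, supported on different ports, have correlation at most $1-h/2$. Indeed, each coefficient vector has squared norm at least $1/2$, so the difference of the forms has variance at least $h$.

*The graph.* Put
$$\kappa=\frac{\lambda h}{3r},\qquad Q=\Big\lceil\frac{12r}{h}\ln\frac1\kappa\Big\rceil,\qquad R=Q^r .$$
We need a finite group $\Gamma$ with elements $g_1,\dots,g_B$ such that no nonempty reduced word of length at most $2R$ in them is the identity. We obtain it as in [11]. The matrices $a=\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and $b=a^T$ are free generators of a free group, and hence so are the matrices $a^iba^{-i}$, $1\le i\le B$. Words of length at most $2R$ in the latter have entries of size $(2B)^{O(R)}$. Reduction modulo a larger integer of this order gives $\Gamma$, of order $M\le(2B)^{O(R)}$.

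Number the entries of all the requests from 1 to $B$. The bipartite graph $H$ has a node for each sheet $V_g$, $g\in\Gamma$, and a node $(\rho,g)$ for each request $\rho$ and each $g\in\Gamma$. If entry $i$ belongs to $\rho$, join $V_g$ to $(\rho,gg_i)$ for every $g$. A cycle spells a reduced word, so $H$ has girth greater than $2R$.

Place $X$ at each sheet, and the matrix of $\rho$ at each node $(\rho,g)$. Along each edge, identify the port of that entry with the corresponding variables of the sheet.

*Gluing along a tree.* Let $T$ be a subtree of $H$ containing a sheet. At its request nodes, keep only the ports of the edges of $T$. Add the nodes of $T$ one at a time, keeping the set of added nodes connected. Each new node shares exactly one port with the previous ones. So Lemma 3.2 produces an $(r,\kappa^{|T|})$-regular matrix $X_T$ on the sheets of $T$, where $|T|$ is the number of nodes.

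Let $u,v$ lie in different sheets, and let $K_1,\dots,K_{2l}$ be the ports along the route between these sheets in $T$. By induction, the entry of $X_T$ at $(u,v)$ is
$$X[u,K_1]\,X[K_1]^{-1}X[K_1,K_2]\,X[K_2]^{-1}\cdots X[K_{2l}]^{-1}X[K_{2l},v],\tag{3.2}$$
where each factor is read in the matrix of the corresponding node. This value depends only on the route.

Split each inverse in (3.2) into two square roots. The norm of
$$X[K]^{-1/2}X[K,K']X[K']^{-1/2}$$
is the largest correlation between linear forms on $K$ and on $K'$. It is at most $1-h/2$ at a request node. It is at most 1 at a sheet, because $|K\cup K'|\le4\le r$. The two end factors also have norm at most 1. Thus (3.2) has absolute value at most $e^{-hl/2}$.

*Truncation.* Let $Y$ equal $X$ on each sheet. For $u,v$ in different sheets at distance at most $R$ in $H$, define $Y_{uv}$ by (3.2), along the unique shortest route. Put $Y_{uv}=0$ otherwise. Then $Y$ agrees with the matrix of every node of $H$, which proves (a) and (b).

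It remains to prove regularity. Let $S$ be a nonempty set of at most $r$ variables. For $i=0,\dots,r$, join two elements of $S$ if their sheets are at distance at most $Q^i$. The number of components is nonincreasing in $i$ and lies between 1 and $r$. So, for some $i<r$, the components for $i$ and for $i+1$ coincide.

The sheets of each such component lie in a subtree $T$ with at most $rQ^i\le R$ nodes. By the girth condition, the routes in $T$ are shortest routes in $H$. Hence $Y$ agrees with $X_T$ on the component, and is there a moment matrix with eigenvalues at least $\mu=\kappa^{rQ^i}$.

Different components are at distance greater than $Q^{i+1}$. The entries between them are therefore bounded in absolute value by
$$e^{-hQ^{i+1}/4}\le\kappa^{3rQ^i}=\mu^3\le\mu^2/r^2 .$$
Lemma 3.3 now applies to $Y[S]$. Thus $Y$ is $(r,\kappa^R/2)$-regular, and (c) follows from the value of $R$. □

## 4 Amplification

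In this section we start from a cut function $\ell$ and a local matrix violating the inequality $\ell\le0$. From copies of this inequality and from triangle inequalities, we derive an inequality $d(A)\le d(E)/m$ which a local matrix violates by the factor $m$.

**Theorem 4.1** *Let $r\ge4$, let $X$ be $(r,\lambda)$-regular on a set $U$, and let $\ell$ be a cut function on $U$ with integer coefficients and $X(\ell)\ge1$. For every integer $m\ge2$ there exist*

- *a set $W$ of at most $\exp(m^{O(1)})$ variables,*
- *an $r$-local matrix $Y$ on $W$, giving positive length to all pairs of distinct variables,*
- *nonempty lists $A$ and $E$ of pairs of variables, and*
- *copies $U_1,\dots,U_q\subseteq W$ of $U$, on which $Y$ equals $X^{t_1},\dots,X^{t_q}$ respectively,*

*with the following properties.*

*(a) Every pair in $A$ has length 1, and $E$ consists of $|A|$ geodesic paths, one joining each pair in $A$.*

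*(b) $d(A)-\frac1m d(E)\preceq_3\sum_i\ell_i$, where $\ell_i$ is the copy of $\ell$ on $U_i$.*

*(c) $\sum_it_iX(\ell)\le|A|$.*

*The implied constant depends only on $r$, $X$ and $\ell$.*

**Proof.** Write $\ell=d(N)-d(P)$, where $N$ and $P$ are lists of pairs of distinct variables. Let $\alpha$ and $\beta$ be their total lengths under $X$, so that $\alpha\ge\beta+1$. Put $\eta=1/(4\alpha m)$. Choose a positive integer $J=O(\log m)$ with $(\beta/\alpha)^J\le1/(4m)$.

We define generations $0,\dots,J$ of pairs. Generation 0 is the single pair $(z,\bar z)$, of length 1, where $z$ is a new variable. For each entry $e$ of a generation $j<J$, create a new copy $U_e$ of $U$, carrying the matrix $X^{t_e}$ with
$$t_e=(1-\eta)\delta(e)/\alpha\le1 .$$
Let $N_e,P_e,\ell_e$ be the copies of $N,P,\ell$ on $U_e$. Put the entries of $P_e$ in generation $j+1$, and form the request $(e;N_e)$. The links of this request have total length $\eta\delta(e)$.

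Generation $j$ has total length at most $(\beta/\alpha)^j$. Summing over the entries $e$ of generations $0,\dots,J-1$, we get $\sum_e\delta(e)\le\alpha/(\alpha-\beta)$. Therefore
$$\sum_e\eta\delta(e)\le\frac1{4m},\qquad \sum_et_eX(\ell)\le1.\tag{4.1}$$

Let $V$ consist of $z$ and all the sets $U_e$, with the block diagonal matrix formed by the blocks $(1)$ and $X^{t_e}$. Since $J=O(\log m)$, there are $m^{O(1)}$ variables and pairs, this matrix is $(r,m^{-O(1)})$-regular, and all the requests have mesh $m^{-O(1)}$. Apply Theorem 3.1.

Let $a_g$ be the copy of $(z,\bar z)$ in sheet $g$. Let $F_g$ be the list formed by generation $J$ of that sheet, together with the links of the paths which join the pairs of its earlier generations. By (4.1), $\delta(F_g)\le1/(2m)$.

For each request $(e;N_e)$, add up the inequalities $d(e)\preceq_3d(\text{path})$ over its $M$ paths. Each copy of each entry of $N_e$ appears once on the right, and $d(N_e)=\ell_e+d(P_e)$. When we add over all the requests, generations $1,\dots,J-1$ cancel. Writing $\ell_{e,g}$ for the copy of $\ell_e$ in sheet $g$, we are left with
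$$\sum_gd(a_g)\preceq_3\sum_{e,g}\ell_{e,g}+\sum_gd(F_g).\tag{4.2}$$

Now apply Theorem 3.1 to the matrix just obtained, with the requests
$$(a_g;F_g,\dots,F_g)\qquad\text{for all }g,$$
where the list $F_g$ is repeated $m$ times. These are indeed requests, since $m\delta(F_g)\le1/2$, and their mesh is $m^{-O(1)}$. By part (c) of that theorem, used twice, the resulting matrix $Y$ has order at most $\exp(m^{O(1)})$.

Let $A$ list all the copies of $(z,\bar z)$. Let $E$ consist of the paths of this second application, and let $U_1,\dots,U_q$ be all the copies of the sets $U_e$. Then (a) holds. Since $E$ contains every copy of every $F_g$ with multiplicity $m$, adding (4.2) over the new sheets gives (b). There are $|A|$ copies of $V$ in all, so (c) follows from (4.1).

The only complemented literals in $A$ and $E$ are the copies of $\bar z$. Replace each of them by a new variable $z'$, and extend $Y$ according to $s_{z'}=-s_z$. This preserves $r$-locality and all lengths. Pairs of distinct variables have positive length, because the matrix was regular before the extension. Finally, (b) remains true, because its derivation used only triangle inequalities and $d\ge0$, and never the identity $z+\bar z=1$. □

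**Corollary 4.2** *In the setting of Theorem 4.1, the cut function $f=d(A)-\frac1md(E)$ satisfies*
$$C_2(f)\le|A|,\qquad C_3(f)=\cdots=C_r(f)=Y(f)=\Big(1-\frac1m\Big)|A| .$$

**Proof.** The first inequality holds because $0\preceq_2d(e)\preceq_21$ for every pair $e$. By (a), $d(A)\preceq_3d(E)$, so $f\preceq_3(1-\frac1m)|A|$. Also by (a), $\delta(A)=\delta(E)=|A|$. Thus the $r$-local matrix $Y$ attains this bound. □

## 5 Separation

We now construct functions whose bounds drop at one prescribed level, apart from an arbitrarily small drop at the first step.

**Theorem 5.1** *For every $k\ge4$ and $0<\varepsilon\le1/2$, there is a quadratic pseudo-Boolean function with*
$$C_2\le1+\varepsilon,\qquad C_3=\cdots=C_{k-1}=1,\qquad C_k=C_{k+1}=\cdots=0 .$$
*For $k\ge5$, it can be taken to be a cut function of at most $\exp(\varepsilon^{-O_k(1)})$ variables.*

Cut functions cannot serve when $k=4$. Indeed, if $\Lambda$ is 3-local, then the matrix $(\Lambda(s_xs_y))$ is 4-local by Remark 2.1. Hence
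$$C_3(f)=C_4(f)\quad\text{for every cut function }f.\tag{5.1}$$
For $k=4$ we shall add auxiliary variables by means of the following lemma.

**Lemma 5.2** *Let $\Lambda$ be 3-local on $W$, let $\psi$ be a 0–1 valued function of $u,v\in W$, and let $p$ be a new variable. Then $\Lambda$ has a 3-local extension to $W\cup\{p\}$ whose values on the functions of $\{p,u\}$, and on those of $\{p,v\}$, are obtained by substituting $\psi$ for $p$.*

**Proof.** For $w\in\{0,1,u,\bar u,v,\bar v\}$, put $g(w)=\Lambda(|\psi-w|)$. This function is 1-Lipschitz for $\delta$, and $g(\bar w)=1-g(w)$. Extend it to a 1-Lipschitz function on all literals and constants, for instance by
$$g_0(w)=\min_{w'}\,\bigl(g(w')+\delta(w',w)\bigr).$$
Then $g(w)=(g_0(w)+1-g_0(\bar w))/2$ is an extension having both properties.

Extend $\Lambda$ by setting $\delta(p,w)=g(w)$. We have $|g(w)-g(w')|\le\delta(w,w')$. The same inequality for $\bar w$ and $w'$ gives $\delta(w,w')\le g(w)+g(w')$, and in particular $0\le g\le1$. The triangle inequalities involving $\bar p$ follow by complementation. So Remark 2.1 applies. □

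**Proof of Theorem 5.1.** *The case $k\ge5$.* Let $q=k-2\ge3$, and take the variables $o,o',y_1,\dots,y_q$. Put $z_i=d(o,y_i)$ and $z'=d(o,o')$, and define $\ell$ by
$$-\ell=2\binom{z_1+\cdots+z_q-z'}{2}=2\sum_{i<j}z_iz_j-2\sum_iz_iz'+2z' .$$
This is a symmetrized form of the functions $b_{U,\alpha}$ of [2]. We have $2z_iz_j=z_i+z_j-d(y_i,y_j)$, and similarly for $2z_iz'$. So $\ell$ is a cut function with integer coefficients. Since $-\ell$ is nonnegative and has $k$ variables, $\ell\preceq_k0$.

Let $\tau=1/(2q)$, and define $X$ by the lengths
$$\delta(o,y_i)=\tau,\quad\delta(y_i,y_j)=2\tau,\quad\delta(o',y_i)=(q-2)\tau,\quad\delta(o,o')=(q-1)\tau .$$
Then $X(z_iz_j)=0$ and $X(z_iz')=\tau$, so $X(\ell)=2\tau>0$.

After any one variable is deleted, these lengths are the separation probabilities of a random cut. We list one side of each cut used; the remaining probability goes to the empty cut.

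- Without $y_j$, use each set $\{o',y_i\}$, $i\ne j$, with probability $\tau$.
- Without $o'$, use each set $\{y_i\}$ with probability $\tau$.
- Without $o$, use each set $\{y_i\}$ with probability $\tau$, and $\{o'\}$ with probability $(q-3)\tau$.

Thus $X$ is $(k-1)$-local. Replace it by $(1-\lambda)X+\lambda I$, with $\lambda>0$ so small that $X(\ell)$ remains positive. Then multiply $\ell$ by a positive integer so that $X(\ell)\ge1$.

Apply Theorem 4.1 with $r=k-1$ and $m=\lceil1/\varepsilon\rceil+1$. By (b), the function $f$ of Corollary 4.2 satisfies $f\preceq_k0$. Since $f(0)=0$, we get $C_k(f)=\max f=0$. Dividing $f$ by $(1-\frac1m)|A|$ gives the required function.

*The case $k=4$.* Let $m>4$, and take variables $u_j,v_j$ for $0\le j\le m$. Consider the graph which joins both of $u_{j-1},v_{j-1}$ to both of $u_j,v_j$, for $1\le j\le m$, by edges of length $\tau=1/(2m)$. By Remark 2.1, its shortest path metric defines a 4-local matrix $X$.

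For $w\in\{u_j,v_j\}$ and $j\ge1$, put
$$\Delta(w)=d(w,u_{j-1})+d(w,v_{j-1})-d(u_{j-1},v_{j-1}),$$
and let
$$\ell=d(u_0,u_m)-\sum_{j=1}^m2^{m-j+1}\bigl(\Delta(u_j)+\Delta(v_j)\bigr).$$
Every $\Delta(w)$ vanishes under $X$. So $X(\ell)=m\tau$, whereas $\delta(u_0,v_0)=2\tau$.

Introduce two new variables $p,p'$, and put
$$g(w)=w\bar p+\bar wp',\qquad G_j=g(u_j)+g(v_j).$$
Thus $g(w)=0$ exactly when $p'\le w\le p$. The function $\Delta(w)$ equals 2 when $w$ differs from both $u_{j-1}$ and $v_{j-1}$, and equals 0 otherwise. Hence the following inequalities, each in four variables, hold:
$$\begin{aligned}w\bar p&\preceq_4u_{j-1}\bar p+v_{j-1}\bar p+\Delta(w),\\ \bar wp'&\preceq_4\bar u_{j-1}p'+\bar v_{j-1}p'+\Delta(w),\\ d(u_0,u_m)&\preceq_4g(u_0)+g(u_m)+d(p,p').\end{aligned}$$
The first two give $G_j\preceq_42G_{j-1}+2\Delta(u_j)+2\Delta(v_j)$. Iterating this and using the third, we obtain
$$\ell\preceq_4Z\stackrel{\rm def}{=}(2^m+1)G_0+d(p,p').\tag{5.2}$$
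Notice that $Z\in\mathcal P_2$ and $Z(0)=0$.

Replace $X$ by $(1-\lambda)X+\lambda I$, with $\lambda>0$ so small that $X(d(u_0,v_0))\le3X(\ell)/m$. Choose an integer $c$ with $cX(\ell)\ge1$, and apply Theorem 4.1 to $c\ell$, with $r=4$ and the same $m$. For each $U_i$, take new variables $p_i,p_i'$ and the corresponding copy $Z_i$ of $Z$. With $f$ as in Corollary 4.2, let
$$f'=f-c\sum_iZ_i.$$
By (b) and (5.2), $f'\preceq_40$. Hence $C_4(f')=f'(0)=0$. Also $C_2(f')\le C_2(f)\le|A|$.

Extend $Y$ to a 3-local functional $\Lambda$ by repeated use of Lemma 5.2. For $p_i$, let $\psi$ be the maximum of the copies of $u_0$ and $v_0$ in $U_i$. For $p_i'$, let $\psi$ be their minimum. Then $\Lambda$ vanishes on every copy of $G_0$. Moreover, within the $i$-th copy,
$$\delta(p_i,p_i')\le\delta(p_i,u_0)+\delta(u_0,p_i')=\delta(u_0,v_0)\le3t_iX(\ell)/m .$$
By (c), it follows that $c\sum_i\Lambda(Z_i)\le3|A|/m$. Therefore $C_3(f')\ge(1-\frac4m)|A|$. For large $m$, the function $f'/C_3(f')$ is as required. □

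## 6 Realization of the sequences

**Theorem 6.1** *Let $c_2\ge c_3\ge\cdots$ be an eventually constant sequence of real numbers. There is a quadratic pseudo-Boolean function $f$, in some number of variables, with $C_k(f)=c_k$ for all $k\ge2$, if and only if the sequence is constant or $c_2>c_3$.*

**Proof.** The necessity of the condition is the result of [2, 3] quoted in the Introduction: $C_2(f)=C_3(f)$ implies $C_2(f)=\max f$. Constant sequences are realized by constant functions.

Suppose then that $c_2>c_3$. Call $C_{k-1}-C_k$ the *drop* at $k$, and let $\gamma_k=c_{k-1}-c_k$ be the desired drops. Only finitely many of them are nonzero, and $\gamma_3>0$. Choose $0<\varepsilon\le1/2$ with $\varepsilon\sum_{k\ge4}\gamma_k\le\gamma_3$.

For each $k\ge4$ with $\gamma_k>0$, take the function $f_k$ of Theorem 5.1, on its own set of variables. Its drop at $k$ is 1, its drop at 3 is some $\varepsilon_k\le\varepsilon$, and its other drops are zero. The function $f_3$ of Example 2.1, on three further variables, has drop 1 at 3 and no other drop. By Lemma 2.2,
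$$\Big(\gamma_3-\sum_{k\ge4}\gamma_k\varepsilon_k\Big)f_3+\sum_{k\ge4}\gamma_kf_k\tag{6.1}$$
has drop $\gamma_k$ at every $k$, since all the multipliers are nonnegative. Adding a constant completes the proof. □

We turn to graphs. For a graph with nonnegative edge weights $w_e$, let $f=\sum_ew_ed(e)$. The *Min UnCut* value is the least weight of a set of edges whose deletion leaves a bipartite graph. It equals $\sum_ew_e-\max f$, and level $k$ bounds it from below by
$$b_k\stackrel{\rm def}{=}\sum_ew_e-C_k(f)=C_2(f)-C_k(f).$$

**Corollary 6.2** *(a) An eventually constant sequence $0\le b_3\le b_4\le\cdots$ arises from a graph with nonnegative weights if and only if it is identically zero or $0<b_3=b_4$.*

*(b) For every $k\ge5$ there is $c>0$ such that, for all large $n$, some graph on $n$ vertices with nonnegative weights has*
$$0<b_3=\cdots=b_{k-1},\qquad b_k\ge(\log n)^c\,b_{k-1},$$
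*and has Min UnCut value equal to $b_k$.*

**Proof.** We first show how to remove the negative coefficients of a cut function. Replace a term $-d(x,y)$ by $d(x,w)+d(w,y)-2$, where $w$ is a new variable. By Example 2.1, this leaves $C_2$ unchanged.

For $k\ge3$, the bound $C_k$ cannot increase, since the old term minus the new one is in $\mathcal P_3$. Nor can it decrease, since the substitution $w=\bar x$ restores the old term and preserves membership in $\mathcal P_k$. Thus a cut function of $N$ variables has the same drops as some nonnegatively weighted graph on at most $N^2$ vertices.

In (a), necessity follows from Theorem 6.1 and (5.1). For sufficiency, observe that (6.1) is a cut function when $\gamma_4=0$.

For (b), apply Theorem 5.1 with $\varepsilon=(\log n)^{-c}$, where $c$ is so small that the resulting graph has at most $n$ vertices, and add isolated vertices. Then $b_3=\cdots=b_{k-1}\le\varepsilon$, and $b_k\ge1$ is the Min UnCut value. Finally, $b_3>0$ by (a). □

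The Min UnCut value is always $O(\log n)\,b_3$, by the rounding of Garg, Vazirani and Yannakakis [8]. So the factor in (b) is best possible, apart from the value of the exponent.

The same construction has a geometric consequence. Call a metric space *$r$-locally $\ell_1$* if all its subspaces of at most $r$ points embed isometrically in $\ell_1$.

**Corollary 6.3** *For every $r\ge4$ there is $c>0$ such that, for all large $n$, some $r$-locally $\ell_1$ space of at most $n$ points requires distortion at least $(\log n)^c$ to embed in any $(r+1)$-locally $\ell_1$ space.*

**Proof.** Take $W$, $Y$, $A$ and $E$ from the proof of Theorem 5.1, with $k=r+1$. The lengths $\delta$ of $Y$ form an $r$-locally $\ell_1$ metric on $W$, and $\delta(A)=\delta(E)$.

Let $\delta'$ be an $(r+1)$-locally $\ell_1$ metric on $W$. Finite $\ell_1$ metrics are nonnegative combinations of cuts, so a small positive multiple of $\delta'$ defines a $k$-local matrix. Since $d(A)\preceq_kd(E)/m$, we get $\delta'(A)\le\delta'(E)/m$. Therefore $\delta\le\delta'\le D\delta$ implies $D\ge m$. The claim follows from $|W|\le\exp(m^{O(1)})$. □

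The functions constructed here have far more variables than the last level at which their bounds drop. Theorem 6.1 does not describe the sequences which occur for a given number $n$ of variables. In particular, we do not know whether $C_3=C_{n-1}>C_n$ is possible for arbitrarily large $n$.
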